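# Sharp Comparison Inequalities and Separation Rates for Corner-Averaged Cramér–von Mises Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The origin-invariant Cramér–von Mises statistic $\bar\omega^2$ averages a squared distribution-function discrepancy over all $2^d$ corners of $[0,1]^d$. We ask how many corners are needed. If one corner is omitted, the resulting average $\omega_S^2$ is equivalent to $\bar\omega^2$ up to constants. If two or more are omitted, $\omega_S\le t$ guarantees only that $\bar\omega$ is of order $t^{2/3}$, up to logarithms, and this exponent is sharp for every such set $S$. We find the best and worst logarithmic factors and characterize the sets attaining them. The even-parity average attains the best, and only single corners attain the worst. We also prove that $L_p$ discrepancy at most $t$ forces Kolmogorov distance $O\big((t\log^{d-1}(1/t))^{p/(p+1)}\big)$. This improves the classical exponent $p/(p+d)$ and is sharp, including the logarithm. For $p=2$, the bounds are attained by $n$-point sets down to Roth's lower bound. They also yield a sharp multivariate LeVeque inequality and exact separation rates for the associated tests of complete spatial randomness.

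## 1 Introduction

The univariate Cramér–von Mises (CvM) statistic for uniformity is
$$n\int_0^1\big(F_n(x)-x\big)^2\,dx .$$
Its value is the same whether observations are accumulated from the left or from the right.

On $[0,1]^d$ with $d\ge2$, each corner $c$ gives a different functional $\omega_c^2$. Zimmerman [20] averaged the four planar functionals. Mandap [9] studied the average $\bar\omega^2$ over all $2^d$ corners, which is also the average squared discrepancy of Clément, Kirk, Owen and Rusch [3]. Mandap compared it with the average over the $2^{d-1}$ even-parity corners, which he attributes to Chiu and Liu [2]. The full average had higher power in two of his simulation designs, but he obtained no general comparison.

This paper determines how much is lost by averaging over a subset $S$ of the corners. The available general bound comes from the inequality of Niederreiter, Tichy and Turnwald [11] (see also [4, Ch. 1]),
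$$\text{Kolmogorov distance}\ \le\ C_{d,p}\,(L_p\text{ discrepancy})^{p/(p+d)}. \tag{1}$$
It gives $\bar\omega\le C_d\,\omega_S^{2/(d+2)}$. We show that neither exponent is sharp when $d\ge2$. The contributions are:

1. **Sharp Kolmogorov–CvM inequality.** The exponent in (1) can be raised to $p/(p+1)$, at the cost of a logarithmic factor that we determine exactly (Theorem 3.2). The same holds for the multivariate LeVeque inequality (Corollary 3.3).
2. **The cost of omitting corners.** One corner can be dropped at constant cost. Dropping two or more changes the comparison exponent from $1$ to exactly $2/3$ (Theorem 3.5).
3. **Best and worst corner sets.** We characterize the sets attaining the two extreme logarithmic factors. The parity classes are the smallest sets attaining the best one (Theorem 3.5 and Corollary 3.6).
4. **Finite point patterns.** A set of $n$ points can have optimal-order $L_2$ discrepancy from every even corner and discrepancy of order $n^{-2/3}$ from an odd one. This is the worst case (Theorem 3.7 and Corollary 3.8).
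5. **Separation rates.** Every test that omits two corners is asymptotically powerless against some alternatives that the origin-invariant test detects. We identify the separation needed for uniform consistency (Theorem 3.9).

The upper bounds rest on positivity: a probability measure cannot fall short of uniform measure on a set by more than the volume of that set. The matching examples remove mass from a hyperbolic cross.

## 2 Preliminaries and notation

Throughout, $d\ge2$ is fixed, except that Lemmas 3.1 and 3.4 also allow $d=1$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and, where it appears, on $p$.

### 2.1 Corners and corner discrepancy functions

Let $\mathcal C=\{0,1\}^d$ be the set of corners, and let $\mathbf 0$ and $\mathbf 1$ be the two constant corners. Write $c^k$ for $c$ with its $k$th coordinate flipped. The pairs $\{c,c^k\}$ are the *edges*. Put
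$$J_0(x)=[0,x],\qquad J_1(x)=[x,1],\qquad A_c(x)=\prod_{k=1}^dJ_{c_k}(x_k).$$
For a finite signed measure $\mu$ on $[0,1]^d$, define
$$D^c_\mu(x)=\mu(A_c(x)),\qquad \|\mu\|_{c,p}=\|D^c_\mu\|_{L_p([0,1]^d)},\qquad \|\mu\|_c=\|\mu\|_{c,2}.$$

Only countably many coordinate hyperplanes carry $|\mu|$-mass. Hence, almost everywhere,
$$\sum_{c\in\mathcal C}D^c_\mu=\mu([0,1]^d),\qquad D^c_\mu+D^{c^k}_\mu\ \text{ does not depend on }x_k. \tag{2}$$
For a corner $v$ and points $y,z$ of the cube, the definitions give
$$D^c_{\delta_v}=\mathbb 1\{c=v\}\ \text{ a.e.},\qquad \|\delta_y-\delta_z\|_c^2\le|y-z|_1. \tag{3}$$

### 2.2 Partial corner averages and their moduli

Let $P_0$ be uniform measure. For a nonempty $S\subseteq\mathcal C$ and a probability measure $P$ on the cube, set
$$\|\mu\|_S^2=\frac1{|S|}\sum_{c\in S}\|\mu\|_c^2,\qquad \omega_S(P)=\|P-P_0\|_S,\qquad \omega_c=\omega_{\{c\}},\qquad \bar\omega=\omega_{\mathcal C}.$$
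At an empirical measure, $\bar\omega^2$ is the statistic of [9]. Symmetries of the cube permute the $\omega_c$, so we may replace $S$ by any symmetric image.

Let $K(P)=\sup_B|P(B)-P_0(B)|$, where $B$ ranges over *boxes*, that is, products of subintervals of $[0,1]$. By inclusion–exclusion, $K$ is within a factor $2^d$ of the Kolmogorov distance, or star discrepancy. Clearly $\bar\omega\le K$. We study the moduli
$$M_S(t)=\sup\{\bar\omega(P):\omega_S(P)\le t\},\qquad K_S(t)=\sup\{K(P):\omega_S(P)\le t\}.$$
Their orders will be expressed through
$$\ell(t)=\log(e/t),\qquad \Phi_\kappa(t)=t^{2/3}\ell(t)^{\kappa/3},\qquad 0<t\le1 .$$

### 2.3 Hyperbolic crosses and dyadic layers

Under $P_0$, the variable $-\log\prod_k x_k$ has a Gamma$(d,1)$ law. Thus, for $0<\varepsilon\le1$,
$$V_d(\varepsilon):=P_0\Big\{\prod_kx_k\le\varepsilon\Big\}=\varepsilon\sum_{i=0}^{d-1}\frac{\log^i(1/\varepsilon)}{i!}\asymp\varepsilon\,\ell(\varepsilon)^{d-1}. \tag{4}$$

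Let $I_i=[2^{-i},2^{1-i})$ for $i\ge1$. For $j\in\{1,2,\dots\}^d$, write $B_j=\prod_kI_{j_k}$ and $|j|=\sum_kj_k$. These boxes partition $(0,1)^d$. For $m\ge d$, define
$$H_m=\bigcup_{|j|=m}B_j,\qquad \eta_m=P_0|_{H_m},\qquad h_m=P_0(H_m)=\binom{m-1}{d-1}2^{-m}\asymp m^{d-1}2^{-m}.$$

**Lemma 2.1.** *For $1\le p<\infty$, $\ \|\eta_m\|_{\mathbf 1,p}^p\lesssim m^{d-1}2^{-(p+1)m}$.*

*Proof.* Let $x\in B_i$. The box $B_j$ meets $A_{\mathbf 1}(x)$ only if $j\le i$ coordinatewise. There is no such $j$ with $|j|=m$ if $|i|<m$, and there are at most $(q+1)^{d-1}$ if $|i|=m+q$. Since $h_{m+q}\le m^{d-1}(q+1)^{d-1}2^{-m-q}$,
$$\|\eta_m\|_{\mathbf 1,p}^p\le\sum_{q\ge0}h_{m+q}\big(2^{-m}(q+1)^{d-1}\big)^p\lesssim m^{d-1}2^{-(p+1)m}.\qquad\square$$

## 3 Main results

### 3.1 The sharp Kolmogorov–CvM inequality

We smooth the indicator of a box along a level set of the *product* of the distances to its sides.

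**Lemma 3.1 (One-sided box estimate).** *Let $d\ge1$, and let $\mu$ be a finite signed measure with $\mu+P_0\ge0$. For every box $B$, corner $c$, $1\le p<\infty$ and $0<\varepsilon\le1$,*
$$-\mu(B)\lesssim\varepsilon\,\ell(\varepsilon)^{d-1}+\varepsilon^{-1/p}\ell(\varepsilon)^{(d-1)(1-1/p)}\|\mu\|_{c,p}.$$

*Proof.* If $B$ has volume zero, then $\mu(B)\ge0$. Otherwise, let its sides have endpoints $a_k<b_k$, and define on $B$
$$q_k(x_k)=\frac{2(x_k-a_k)(b_k-x_k)}{b_k-a_k},\qquad u(x)=\prod_kq_k(x_k).$$
Then $|q_k'|\le2$ and $q_k\ge\min(x_k-a_k,b_k-x_k)$. Cutting $B$ at its center into $2^d$ boxes shows that $E=\{x\in B:u(x)<\varepsilon\}$ has volume at most $2^dV_d(\varepsilon)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\chi=\psi(u/\varepsilon)$ on $B$ and $\chi=0$ elsewhere. Then $\chi$ is smooth, has compact support in the interior of $B$, and satisfies $0\le\mathbb 1_B-\chi\le\mathbb 1_E$. Since $\mu\ge-P_0$,
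$$\mu(B)\ge\int\chi\,d\mu-2^dV_d(\varepsilon). \tag{5}$$

Write $\partial=\partial_1\cdots\partial_d$ and $(\theta f)(s)=sf'(s)$. In the interior of $B$ we have $\partial_k[f(u/\varepsilon)]=(q_k'/q_k)(\theta f)(u/\varepsilon)$. Therefore
$$\partial\chi=\frac{\prod_kq_k'}{u}\,(\theta^d\psi)(u/\varepsilon).$$
This vanishes unless $\varepsilon/2<u<\varepsilon$, so $|\partial\chi|\lesssim\varepsilon^{-1}\mathbb 1_E$.

Finally, $\int\mathbb 1\{y\in A_c(x)\}\,\partial\chi(x)\,dx=\pm\chi(y)$, with a sign depending only on $c$. Fubini's theorem and Hölder's inequality give
$$\Big|\int\chi\,d\mu\Big|=\Big|\int D^c_\mu\,\partial\chi\,dx\Big|\lesssim\varepsilon^{-1}V_d(\varepsilon)^{1-1/p}\|\mu\|_{c,p}. \tag{6}$$
Combine (4), (5) and (6). $\square$

**Theorem 3.2 (Kolmogorov–CvM inequality).** *Let $1\le p<\infty$ and $0<t\le1$. If $\|P-P_0\|_{c,p}\le t$ for some corner $c$, then*
$$K(P)\lesssim\big(t\,\ell(t)^{d-1}\big)^{p/(p+1)}.$$
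*For every small $t$, the reverse inequality holds for some $P$ with $\|P-P_0\|_{c,p}\le t$ at every corner. This $P$ has density at most $2$ and uniform $(d-1)$-dimensional marginals. In particular, for every nonempty $S$,*
$$K_S(t)\asymp\Phi_{2(d-1)}(t)\qquad(t\downarrow0).$$

*Proof.* Apply Lemma 3.1 to $\mu=P-P_0$ with
$$\varepsilon=\big(t^p\ell(t)^{-(d-1)}\big)^{1/(p+1)}. \tag{7}$$
Then $\ell(\varepsilon)\asymp\ell(t)$, and both terms in the lemma are at most a constant times the claimed bound. This controls $-\mu(B)$ for every box. The complement of $B$ is a disjoint union of at most $2d$ boxes, and $\mu$ has total mass zero, so $\mu(B)$ is controlled as well.

For sharpness, let $T_v(y)=\big(\tfrac12+\tfrac12(-1)^{v_k}y_k\big)_{k\le d}$ and
$$\mu^{(0)}_m=\sum_{v\in\mathcal C}(-1)^{|v|}P_0|_{T_vH_m}.$$
Its density takes values in $\{-1,0,1\}$ and is odd under each reflection $x_k\mapsto1-x_k$. Hence $P=P_0+\mu_m^{(0)}$ is a probability measure with the stated density bound and marginals. Oddness also gives, for every corner $c$,
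$$\big|D^c_{\mu^{(0)}_m}(x)\big|=2^{-d}D^{\mathbf 1}_{\eta_m}\big(|2x_1-1|,\dots,|2x_d-1|\big).$$
By Lemma 2.1,
$$\|\mu^{(0)}_m\|_{c,p}^p\le Cm^{d-1}2^{-(p+1)m},\qquad \mu^{(0)}_m\big([\tfrac12,1]^d\big)=2^{-d}h_m\asymp m^{d-1}2^{-m}.$$
Take the least $m\ge d$ for which the first bound is at most $t^p$. For small $t$ we have $m\asymp\ell(t)$, and $2^{-m}$ has the order of $\varepsilon$ in (7). The second estimate is then the required lower bound. $\square$

### 3.2 A multivariate LeVeque inequality

Let $\widehat P(h)=\int e^{-2\pi i\,h\cdot x}\,dP(x)$ and $R(h)=\prod_k\max(1,|h_k|)$. The *diaphony* of $P$ is
$$F(P)=\Big(\sum_{h\in\mathbb Z^d\setminus\{0\}}R(h)^{-2}|\widehat P(h)|^2\Big)^{1/2}.$$
LeVeque [8] proved $K\lesssim F^{2/3}$ for $d=1$. The classical multivariate version is $K\lesssim F^{2/(d+2)}$; see [18] and [4, Ch. 1].

**Corollary 3.3.** *As $t\downarrow0$, $\ \sup\{K(P):F(P)\le t\}\asymp\Phi_{2(d-1)}(t)$.*

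*Proof.* Let $\chi$ be as in Lemma 3.1, and put $\partial_U=\prod_{k\in U}\partial_k$ for $U\subseteq\{1,\dots,d\}$. A smooth $f$ compactly supported in the open cube satisfies $\|f\|_2\le\|\partial_kf\|_2$. With Parseval's identity, this gives
$$\sum_hR(h)^2|\widehat\chi(h)|^2\le\sum_U\|\partial_U\chi\|_2^2\le2^d\|\partial\chi\|_2^2.$$
By Cauchy–Schwarz, $|\int\chi\,d(P-P_0)|\le2^{d/2}\|\partial\chi\|_2F(P)$. This replaces (6) at $p=2$, and the upper bound follows as in Theorem 3.2.

For $\mu=\mu^{(0)}_m$, the function $D=D^{\mathbf 0}_\mu$ vanishes on the boundary of the cube. Integration by parts gives $\widehat\mu(h)=\widehat D(h)\prod_k(2\pi ih_k)$. Thus $F(P_0+\mu)\le(2\pi)^d\|\mu\|_{\mathbf 0}$, and the same example proves the lower bound. $\square$

### 3.3 The cost of omitting corners

By (3), a mass placed at a corner is invisible from all other corners. A probability measure cannot have a negative atom, so we need a density that imitates an atom. We obtain one from Smolyak's construction [16, 19].

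**Lemma 3.4 (Imitating a corner mass).** *Let $d\ge1$ and $m\ge2d$. Let $\rho_m$ have density $(-1)^q\binom{d-1}{q}2^{m-q}$ on $H_{m-q}$ for $0\le q\le d-1$, and density zero elsewhere. Then $\rho_m$ has total mass one, and for every corner $c$,*
$$\|\delta_{\mathbf 0}-\rho_m\|_c^2\lesssim m^{d-1}2^{-m}.$$

*Proof.* Let $\nu_i$ be the uniform probability measure on $I_i$. Put $\nu_0=0$ and $\Delta_i=\nu_i-\nu_{i-1}$. We claim that
$$\rho_m=\sum_{|j|\le m}\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_d}.$$
Indeed, if $q=m-|i|\ge0$, the coefficient of $\nu_{i_1}\otimes\cdots\otimes\nu_{i_d}$ on the right is
$$\sum_{l=0}^{q}(-1)^l\binom dl=(-1)^q\binom{d-1}q,$$
which vanishes for $q\ge d$. Only the term $j=(1,\dots,1)$ has nonzero total mass, so $\rho_m$ has mass one.

Fix $b\in\{0,1\}$ and $y\in I_i$. For $l\ge2$, the measure $\Delta_l$ has mass zero and is carried by the interval $I_l\cup I_{l-1}$. Hence $\Delta_l(J_b(y))=0$ unless $l\in\{1,i,i+1\}$. These numbers have absolute value at most one, and they sum to $\lim_l\nu_l(J_b(y))=\delta_0(J_b(y))$. Therefore, on the open cube,
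$$D^c_{\delta_{\mathbf 0}-\rho_m}(x)=\sum_{|j|>m}\ \prod_k\Delta_{j_k}\big(J_{c_k}(x_k)\big).$$
This is bounded by $3^d$ in absolute value, and it vanishes on $B_i$ unless $|i|>m-d$. Those boxes have total volume $\sum_{l>m-d}h_l\lesssim m^{d-1}2^{-m}$. $\square$

**Theorem 3.5 (Omitting corners).** *Let $S\subseteq\mathcal C$ be nonempty.*

*(a) If $|S|\ge2^d-1$, then $\omega_S(P)\asymp\bar\omega(P)$ for all $P$.*

*Suppose instead that $|S|\le2^d-2$. Then the following hold as $t\downarrow0$.*

*(b) $\ \Phi_{-(d-1)}(t)\lesssim M_S(t)\lesssim\Phi_{2(d-1)}(t)$.*

*(c) $\ M_S\asymp\Phi_{-(d-1)}$ if and only if $S$ meets every edge. Otherwise $M_S\gtrsim\Phi_{-(d-2)}$.*

*(d) $\ M_S\asymp\Phi_{2(d-1)}$ if and only if $|S|=1$. Otherwise $M_S\lesssim\Phi_{2(d-2)}$.*

*Proof.* For the upper bounds, write $\mu=P-P_0$ and $D^v=D^v_\mu$, and assume $\omega_S(P)\le t$. By (2), $\sum_vD^v=0$ almost everywhere.

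*Part (a).* We always have $|S|\,\omega_S^2\le2^d\bar\omega^2$. If $v$ is the only omitted corner, then $\omega_v\le\sum_{c\in S}\omega_c$, which gives the reverse comparison.

*Upper bound for arbitrary $S$.* This follows from $\bar\omega\le K$ and Theorem 3.2.

*Upper bound for $|S|\ge2$.* We may assume that two members of $S$ differ in the first coordinate. Given $v\in\mathcal C$, choose $c\in S$ with $c_1=v_1$. For fixed $x_1$, the measure $E\mapsto\mu(J_{v_1}(x_1)\times E)$ satisfies the hypothesis of Lemma 3.1 in dimension $d-1$. The negative part of $D^v$ therefore satisfies
$$(D^v(x))_-\lesssim\varepsilon\,\ell(\varepsilon)^{d-2}+\varepsilon^{-1/2}\ell(\varepsilon)^{(d-2)/2}\,\|D^c(x_1,\cdot)\|_2 .$$
Take $\varepsilon=\Phi_{-(d-2)}(t)$, square and integrate. This gives $\|(D^v)_-\|_2\lesssim\Phi_{2(d-2)}(t)$ for every $v$. Since the $D^v$ sum to zero, $|D^v|\le\sum_w(D^w)_-$ almost everywhere. Hence $\bar\omega\lesssim\Phi_{2(d-2)}(t)$.

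*Upper bound when $S$ meets every edge.* Put $a_v=\int D^v\,dx$. We first show that
$$\|D^v-a_v\|_2\lesssim t\qquad\text{for every }v\in\mathcal C. \tag{8}$$
This is clear for $v\in S$. If $v\notin S$, every neighbor $v^k$ belongs to $S$. Let $\Pi_k$ denote averaging over $x_k$, an orthogonal projection on $L_2$. By (2), $(1-\Pi_k)D^v=-(1-\Pi_k)D^{v^k}$. The identity
$$1-\Pi_1\cdots\Pi_d=\sum_k\Pi_1\cdots\Pi_{k-1}(1-\Pi_k)$$
then gives $\|D^v-a_v\|_2\le\sum_k\omega_{v^k}$, which proves (8).

Let $b=\max_v(-a_v)$. Since $\sum_va_v=0$, we have $0\le b\le1$ and $|a_v|\le2^db$ for all $v$. Suppose $b>0$, and choose $v$ with $a_v=-b$. Positivity of $P$ gives $D^v(x)\ge-P_0(A_v(x))$. Thus $D^v-a_v\ge b/2$ on a set of volume $V_d(b/2)$. By (4) and (8),
$$b^3\ell(b)^{d-1}\lesssim t^2.$$
In particular $b\lesssim t^{2/3}$, so $\ell(b)\gtrsim\ell(t)$, and hence $b\lesssim\Phi_{-(d-1)}(t)$. Using (8) again, $\bar\omega\lesssim b+t\lesssim\Phi_{-(d-1)}(t)$.

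*Lower bounds.* We use three signed measures. Each has total mass zero and consists of a density bounded by one in absolute value, plus at most one positive atom. Adding $P_0$ therefore gives a probability measure. Throughout, $m$ is large.

If $S$ omits two corners, take them to be $\mathbf 0$ and $w$, and put
$$\mu^{(1)}_m=2^{-m-d}(\delta_w-\rho_m).$$
By (3) and Lemma 3.4,
$$\|\mu^{(1)}_m\|_S\lesssim m^{(d-1)/2}2^{-3m/2},\qquad \|\mu^{(1)}_m\|_w\ge2^{-m-d}\big(1-\|\delta_{\mathbf 0}-\rho_m\|_w\big)\gtrsim2^{-m}. \tag{9}$$

If $S$ misses an edge, take it to be $\{\mathbf 0,(0,\dots,0,1)\}$. Let $\rho_m'$ be the measure of Lemma 3.4 in dimension $d-1$. Let $\zeta$ have density $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$, and put
$$\mu^{(2)}_m=2^{-m-d}\rho_m'\otimes\zeta.$$
Corner norms multiply over tensor products, and both corner norms of $\zeta$ equal $12^{-1/2}$. Every $c\in S$ has $(c_1,\dots,c_{d-1})\ne\mathbf 0$. Hence (3) and Lemma 3.4 give
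$$\|\mu^{(2)}_m\|_S\lesssim m^{(d-2)/2}2^{-3m/2},\qquad \|\mu^{(2)}_m\|_{\mathbf 0}\gtrsim2^{-m}. \tag{10}$$

If $|S|=1$, take $S=\{\mathbf 1\}$ and $w=(1,0,\dots,0)$, and put
$$\mu^{(3)}_m=h_m\delta_w-\eta_m.$$
The set $H_m$ is symmetric in $y_1,y_2$, and $y_1(1-y_2)+y_2(1-y_1)\le1$. Therefore
$$\int D^w_{\mu_m^{(3)}}\,dx=h_m-\int_{H_m}y_1\prod_{k\ge2}(1-y_k)\,dy\ge\frac{h_m}2 .$$
Together with (3) and Lemma 2.1, this gives
$$\|\mu^{(3)}_m\|_S\lesssim m^{(d-1)/2}2^{-3m/2},\qquad \|\mu^{(3)}_m\|_w\gtrsim m^{d-1}2^{-m}. \tag{11}$$

In each case, take the least large $m$ for which the bound on $\|\cdot\|_S$ is at most $t$. Then $m\asymp\ell(t)$. Moreover, $2^{-m}\asymp\Phi_{-(d-1)}(t)$ in (9) and (11), while $2^{-m}\asymp\Phi_{-(d-2)}(t)$ in (10). Since $\bar\omega\ge2^{-d/2}\omega_v$ for every $v$, the three examples give, respectively,
$$M_S\gtrsim\Phi_{-(d-1)},\qquad M_S\gtrsim\Phi_{-(d-2)},\qquad M_S\gtrsim\Phi_{2(d-1)}.$$
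With the upper bounds, these prove (b)–(d). $\square$

**Remark.** The loss of exponent does not require atoms. In $\mu^{(1)}_m$, replace $\delta_w$ by the image of $\rho_m$ under the reflection taking $\mathbf 0$ to $w$, and halve the result. Both orders in (9) are preserved, and the resulting probability measure has density at most $2$.

**Corollary 3.6 (Optimality of parity averaging).** *Both parity classes have the best possible order $\Phi_{-(d-1)}$ among sets omitting at least two corners. No other set of at most $2^{d-1}$ corners has this order.*

*Proof.* There are $d2^{d-1}$ edges, and each corner lies on $d$ of them. A set meeting every edge thus has at least $2^{d-1}$ elements. Equality holds exactly when it contains one endpoint of each edge. Since the cube graph is connected, this characterizes the parity classes. Apply Theorem 3.5(c). $\square$

In the plane, Theorem 3.5 determines the order for every $S$.

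**Table 1.** The modulus $M_S(t)$ for $d=2$.

| Corners used | Order of $M_S(t)$ |
|---|---|
| One | $t^{2/3}\ell(t)^{2/3}$ |
| Two adjacent | $t^{2/3}$ |
| Two opposite | $t^{2/3}\ell(t)^{-1/3}$ |
| Three or four | $t$ |

### 3.4 Finite point patterns

Put $r_n=(\log n)^{(d-1)/2}/n$. Roth's theorem [15] states that the empirical measure of any $n\ge2$ points satisfies $\omega_c\gtrsim r_n$. Our examples can be realized by point sets down to this level.

**Theorem 3.7 (Sharpness for point sets).** *There are $C_d,t_d>0$ such that, whenever $n\ge2$ and $C_dr_n\le t\le t_d$, the estimate for $K_S(t)$ in Theorem 3.2 and the estimates in Theorem 3.5(b)–(d) remain valid with the suprema restricted to empirical measures of $n$ distinct points.*

The proof is given in Appendix B.

**Corollary 3.8 (Sets of optimal $L_2$ discrepancy).** *The following hold for $n$-point sets as $n\to\infty$.*

1. *Subject to $\omega_c\le C_dr_n$ at one given corner, the supremum of $\bar\omega$ has order $n^{-2/3}(\log n)^{d-1}$.*
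2. *Subject to $\omega_S\le C_dr_n$ for the even-parity class $S$, the supremum of $\bar\omega$ has order $n^{-2/3}$.*
3. *Subject to $\omega_S\le C_dr_n$ for any given nonempty $S$, the supremum of the star discrepancy has order $n^{-2/3}(\log n)^{d-1}$.*

*Proof.* Take $t=C_dr_n$ in Theorem 3.7. Then $\Phi_\kappa(t)\asymp n^{-2/3}(\log n)^{(d-1+\kappa)/3}$. $\square$

For comparison, (1) gives only $n^{-2/(d+2)}$, up to logarithms, in all three cases.

### 3.5 Separation rates for tests of spatial randomness

Let $P_n$ be the empirical measure of $n$ iid observations, and fix $\alpha\in(0,1)$. The *$S$-test* rejects uniformity when $W_n=\sqrt n\,\omega_S(P_n)$ exceeds its null $(1-\alpha)$-quantile $q_n$.

**Theorem 3.9 (Exact separation rates).** *Let $(\mathsf d,\gamma_n^*)$ be either $(\bar\omega,M_S(n^{-1/2}))$ or $(K,K_S(n^{-1/2}))$.*

1. *If $\mathsf d(P^{(n)})/\gamma_n^*\to\infty$, the power of the $S$-test against $P^{(n)}$ tends to one.*
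2. *If $\gamma_n>0$ and $\gamma_n/\gamma_n^*\to0$, there are alternatives with $\mathsf d(P^{(n)})\ge\gamma_n$ for all large $n$ against which its power tends to $\alpha$.*

*Proof.* Replacing $P$ by $P_0+\lambda(P-P_0)$, with $0\le\lambda\le1$, multiplies both $\mathsf d$ and $\omega_S$ by $\lambda$. Hence every $P$ satisfies
$$\mathsf d(P)\le\max\{1,\sqrt n\,\omega_S(P)\}\,\gamma_n^*.$$
In case 1 it follows that $\sqrt n\,\omega_S(P^{(n)})\to\infty$. Under any $P$, the binomial variance bound gives $n\,\mathbb E\|P_n-P\|_S^2\le1/4$. So $q_n$ is bounded, and the triangle inequality shows that $W_n\to\infty$ in probability.

In case 2, choose a measure with $\omega_S\le n^{-1/2}$ and $\mathsf d\ge\gamma_n^*/2$. Mix it with $P_0$ using $\lambda=2\gamma_n/\gamma_n^*$. The result satisfies $\mathsf d(P^{(n)})\ge\gamma_n$ and $\sqrt n\,\omega_S(P^{(n)})\to0$.

By Theorem 3.2, $P^{(n)}\to P_0$ weakly. We can therefore couple $X\sim P^{(n)}$ and $Y\sim P_0$ with $\mathbb E|X-Y|_1\to0$. For $n$ independent copies of this pair, (3) gives
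$$n\,\mathbb E\big\|(P_n^X-P^{(n)})-(P_n^Y-P_0)\big\|_S^2\le\mathbb E\|\delta_X-\delta_Y\|_S^2\to0.$$
Thus $W_n(X)-W_n(Y)\to0$ in probability.

By the Hilbert-space central limit theorem, $W_n(Y)^2$ converges in law to $\sum_i\lambda_iZ_i^2$. Here the $Z_i$ are iid standard normal, $\lambda_i\ge0$, and $\sum_i\lambda_i=2^{-d}-3^{-d}>0$, as in [9]. This law is continuous. The distribution functions of $W_n(X)$ and $W_n(Y)$ therefore converge uniformly to the same continuous limit, and the power tends to $\alpha$. $\square$

**Table 2.** Orders of the separation rate $\gamma_n^*$.

| Test | Separation in $\bar\omega$ | Separation in Kolmogorov distance |
|---|---|---|
| All corners, or all but one | $n^{-1/2}$ | $n^{-1/3}(\log n)^{2(d-1)/3}$ |
| Even parity | $n^{-1/3}(\log n)^{-(d-1)/3}$ | $n^{-1/3}(\log n)^{2(d-1)/3}$ |
| One corner | $n^{-1/3}(\log n)^{2(d-1)/3}$ | $n^{-1/3}(\log n)^{2(d-1)/3}$ |

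For example, let $S$ omit at least two corners, and take $\mathsf d=\bar\omega$ and $\gamma_n=n^{-2/5}$. Theorem 3.9 supplies alternatives against which the $S$-test has limiting power $\alpha$, while the origin-invariant test has limiting power one.

## 4 Discussion

### 4.1 Summary of established results

Theorem 3.5 gives the comparison exponent for every set of corners. It gives the exact order for single corners, for all sets meeting every edge, and for all sets in the plane. Theorem 3.2 gives the exact order of the Kolmogorov modulus for every set. Theorems 3.7 and 3.9 transfer these results to finite patterns and to tests.

### 4.2 Relationship to the literature

Matoušek [10] showed that points piled at the corner opposite the origin can have misleadingly small $L_2$ discrepancy until $n$ is exponential in $d$. Clément et al. [3] introduced their all-corner average in response and found related pathologies for other discrepancies. Our examples use the same blind spot, but they concern fixed $d$ and persist as $n\to\infty$. Hinrichs, Kritzinger and Pillichshammer [7] compared the anchored, extreme and periodic $L_2$ discrepancies. They separated the anchored one from the other two by a factor of order $\sqrt{\log n}$ on Hammersley sets. The gaps between corners in Corollary 3.8 are polynomial in $n$.

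We use the even-parity average as defined in [9]. It differs from Hickernell's symmetric discrepancy [6], in which the even orthants are added before squaring; see [3, §3.5].

To our knowledge, (1) and the bound $K\lesssim F^{2/(d+2)}$ have the best previously known exponents. Inequality (1) needs only a Lipschitz reference distribution function, and at that generality its exponent cannot be improved. To see this, put mass $1-\varepsilon$ uniformly on the diagonal of $[\varepsilon,1]^d$. Spread the remaining mass uniformly over either the even or the odd half-size subcubes of $[0,\varepsilon]^d$. The two resulting copulas differ by order $\varepsilon$ in supremum norm and by order $\varepsilon^{1+d/p}$ in $L_p$. Theorem 3.2 gains by using the bounded density of the reference measure.

Several of our tools are classical. Smooth minorants are standard in discrepancy theory [4]. Hyperbolic crosses are the usual way to obtain dimension-independent exponents under mixed smoothness [5]. The formula for $\rho_m$ is Smolyak's combination formula [16, 19], and Appendix B relies on Owen's scrambled nets [12, 13].

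### 4.3 Limitations and future work

1. **Intermediate corner sets.** Suppose $d\ge3$, $|S|\ge2$, and $S$ misses an edge. We prove only $\Phi_{-(d-2)}\lesssim M_S\lesssim\Phi_{2(d-2)}$. The exact logarithmic factor remains open.
2. **Constants.** We have not tracked their dependence on $d$, so the results say nothing about growing dimension.
3. **Particular alternatives.** The separation rates are worst-case statements. They do not order the finite-sample powers at a fixed alternative.

## 5 Conclusion

A partial corner average is equivalent to the origin-invariant CvM functional exactly when it uses at least $2^d-1$ corners. Every smaller set controls it with exponent $2/3$, up to logarithms, and no better. Among these sets, the parity classes attain the best order with the fewest corners, and single corners attain the worst. The same exponent governs the comparison with Kolmogorov distance in every dimension.

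## Appendix A Notation summary

| Symbol | Meaning |
|---|---|
| $\mathcal C$, $S$ | all corners; a nonempty set of corners |
| $A_c(x)$, $D^c_\mu(x)$ | box between $c$ and $x$; its $\mu$-mass |
| $\omega_S$, $\bar\omega$ | root mean square discrepancy over $S$; over $\mathcal C$ |
| $K$ | largest discrepancy of a box |
| $M_S(t)$, $K_S(t)$ | suprema of $\bar\omega$ and $K$ subject to $\omega_S\le t$ |
| $\Phi_\kappa(t)$ | $t^{2/3}\log^{\kappa/3}(e/t)$ |
| $H_m$, $h_m$, $\eta_m$ | dyadic layer; its volume; Lebesgue measure on it |
| $r_n$ | $(\log n)^{(d-1)/2}/n$ |

## Appendix B Discretization at Roth's level

A *dyadic box* is a product of intervals of the form $[a2^{-i},(a+1)2^{-i})\subseteq[0,1)$, with $a$ and $i$ nonnegative integers. We use the following facts about scrambled Sobol' nets [12, 13, 17]; see [14, §2] for a summary.

There is an integer $\tau=\tau(d)\ge1$ such that, for every $s\ge\tau$, there is a random family $\mathcal N_s$ of $2^s$ points, each uniformly distributed, with two properties. Write
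$$\mathcal E_s(f)=\sum_{y\in\mathcal N_s}f(y)-2^s\int f\,dx .$$

- **(N1)** Almost surely, $\mathcal E_s(\mathbb 1_B)=0$ for every dyadic box of volume at least $2^{\tau-s}$. We call these boxes *large*.
- **(N2)** For every $f\in L_2$, $\ \mathbb E\,\mathcal E_s(f)^2\le2^\tau3^d\,2^s\int f^2\,dx$.

**Lemma B.1.** *On each axis, fix at most $2s$ disjoint dyadic intervals, and call their products cells. Suppose that $|\sigma|\le1$, that $\sigma$ is constant on each cell, and that $\sigma$ vanishes outside the large cells. Then, for every box $A$,*
$$\mathbb E\,\mathcal E_s(\sigma\mathbb 1_A)^2\lesssim s^{d-1}.$$
*This includes the case $\sigma=1$ on $[0,1)^d$.*

*Proof.* For a large cell $B$ meeting $A$, let $U$ be the set of axes on which the side of $B$ contains an endpoint of the side of $A$. At most $2^{|U|}(2s)^{d-|U|}$ cells have a given $U$.

On axes outside $U$, the sides of $A\cap B$ are those of $B$. In particular, $A\cap B=B$ if $U$ is empty. On an axis in $U$, the side of $A\cap B$ is, up to a null set, a disjoint union of dyadic intervals with at most two of each length.

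For nonempty $U$, this splits $A\cap B$ into dyadic boxes, at most $2^d(i+1)^{|U|-1}$ of which have volume $2^{-i}$. The pieces that are not large have total volume $O(s^{|U|-1}2^{-s})$. Summed over all cells, these pieces form a set $Z$ with
$$P_0(Z)\lesssim\sum_{U\ne\varnothing}s^{d-|U|}\,s^{|U|-1}2^{-s}\lesssim s^{d-1}2^{-s}.$$
By (N1), $\mathcal E_s(\sigma\mathbb 1_A)=\mathcal E_s(\sigma\mathbb 1_Z)$ almost surely. Apply (N2). $\square$

**Lemma B.2.** *Let $n$ be sufficiently large, let $2d\le m\le\frac34\log_2n$, and let $\mu$ be one of $\mu_m^{(0)},\dots,\mu_m^{(3)}$. There are $\lambda\in(\frac12,1]$ and an empirical measure $P$ of $n$ points, possibly repeated, such that $\xi=P-P_0-\lambda\mu$ satisfies*
$$\max_c\|\xi\|_c+\big|\xi([\tfrac12,1]^d)\big|\lesssim r_n.$$

*Proof.* Each of the four measures has the form $\mu=a\delta_w+\sigma\,dx$, where
$$a=-\int\sigma\,dx\ge0,\qquad |\sigma|\le1,\qquad Q\sigma\ \text{ is integer-valued for }Q=4^d.$$
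After a change on a null set, $\sigma$ is constant on cells formed from at most $2m$ disjoint dyadic intervals per axis. It vanishes outside the cells of volume at least $2^{-m-d}$.

Choose $s$ so that $n_1=Q2^s\in(n/2,n]$, and set $\lambda=n_1/n$. For large $n$ we have $m+d\le s-\tau$, so Lemma B.1 applies to $\sigma$.

*The first $n_1$ points.* Take $Q(1+\sigma(y))$ copies of each $y\in\mathcal N_s$. By (N1), this gives exactly $n_1(1-a)$ points. Place the other $n_1a$ points at $w$. For any box $A$, the number of these $n_1$ points in $A$ is
$$n_1(P_0+\mu)(A)+Q\,\mathcal E_s(\mathbb 1_A)+Q\,\mathcal E_s(\sigma\mathbb 1_A).$$

*The remaining $n_2=n-n_1$ points.* If $n_2>0$, we use the standard cut-and-rescale device; see, for example, [1]. Choose $s'$ with $n\le2^{s'}<2n$, and put $\vartheta=n_22^{-s'}$. Keep the points of $\mathcal N_{s'}$ with $y_1<\vartheta$, and divide their first coordinates by $\vartheta$.

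By (N1), their number differs from $n_2$ by at most $2^\tau$. Add or delete points to obtain exactly $n_2$. Almost surely, their count in $A$ is
$$n_2P_0(A)+\mathcal E_{s'}(\mathbb 1_{A'})+O(1),$$
where $A'$ is $A$ with its first coordinate multiplied by $\vartheta$.

Let $P$ be the empirical measure of all $n$ points. Lemma B.1 gives $\mathbb E\,\xi(A)^2\lesssim r_n^2$ uniformly over boxes $A$. By Fubini's theorem,
$$\mathbb E\Big[\sum_c\|\xi\|_c^2+\xi([\tfrac12,1]^d)^2\Big]\lesssim r_n^2 .$$
Some realization satisfies the required bound. $\square$

*Proof of Theorem 3.7.* The upper bounds already hold for all probability measures. For each lower bound, take the corresponding measure $\mu=\mu_m^{(i)}$, with $m$ chosen as in Section 3 but with $t/4$ in place of $t$.

Choose $C_d$ large enough that $C_dr_n\ge1/n$ for all $n\ge2$. Then $n\ge1/t\ge1/t_d$. If $t_d$ is small, $n$ is large, and $2^{-m}\gtrsim\Phi_{-(d-1)}(t)$ implies $2^{-m}\ge t^{3/4}\ge n^{-3/4}$. Thus Lemma B.2 applies.

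After enlarging $C_d$ if necessary, the resulting empirical measure satisfies
$$\omega_S(P)\le\frac t2,\qquad \bar\omega(P)\ge\frac12\|\mu\|_{\mathcal C}-t,\qquad K(P)\ge\frac12\big|\mu([\tfrac12,1]^d)\big|-t.$$
Since $t=o(\Phi_\kappa(t))$ for every $\kappa$, each lower bound keeps its order when $t_d$ is small.

Finally, move each point by at most $\varepsilon$ in each coordinate so that the points become distinct. By (3), each $\omega_c$ changes by at most $\sqrt{d\varepsilon}$. Enlarging or shrinking boxes shows that $K$ changes by at most $2d\varepsilon$. Taking $\varepsilon$ sufficiently small completes the proof. $\square$

## References

1. W. W. L. Chen and M. M. Skriganov. Explicit constructions in the classical mean squares problem in irregularities of point distribution. *J. Reine Angew. Math.* 545 (2002), 67–95.
2. S. N. Chiu and K. I. Liu. Generalized Cramér–von Mises goodness-of-fit tests for multivariate distributions. *Comput. Statist. Data Anal.* 53 (2009), 3817–3834.
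3. F. Clément, N. Kirk, A. B. Owen and T. K. Rusch. On the optimization of discrepancy measures. arXiv:2508.04926.
4. M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications.* Lecture Notes in Math. 1651, Springer, 1997.
5. D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation.* Birkhäuser, 2018.
6. F. J. Hickernell. A generalized discrepancy and quadrature error bound. *Math. Comp.* 67 (1998), 299–322.
7. A. Hinrichs, R. Kritzinger and F. Pillichshammer. Extreme and periodic $L_2$ discrepancy of plane point sets. arXiv:2005.09933.
8. W. J. LeVeque. An inequality connected with Weyl's criterion for uniform distribution. *Proc. Sympos. Pure Math.* 8 (1965), 22–30.
9. M. Mandap. Weak convergence and Gaussian limits for a general-dimensional origin-invariant Cramér–von Mises statistic. arXiv:2605.19164.
10. J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *J. Complexity* 14 (1998), 527–556.
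11. H. Niederreiter, R. F. Tichy and G. Turnwald. An inequality for differences of distribution functions. *Arch. Math.* 54 (1990), 166–172.
12. A. B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, Springer, 1995, 299–317.
13. A. B. Owen. Scrambling Sobol' and Niederreiter–Xing points. *J. Complexity* 14 (1998), 466–489.
14. Z. Pan and A. B. Owen. The nonzero gain coefficients of Sobol's sequences are always powers of two. arXiv:2106.10534.
15. K. F. Roth. On irregularities of distribution. *Mathematika* 1 (1954), 73–79.
16. S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148 (1963), 1042–1045.
17. I. M. Sobol'. On the distribution of points in a cube and the approximate evaluation of integrals. *USSR Comput. Math. Math. Phys.* 7 (1967), 86–112.
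18. H. Stegbuchner. Eine mehrdimensionale Version der Ungleichung von LeVeque. *Monatsh. Math.* 87 (1979), 167–169.
19. G. W. Wasilkowski and H. Woźniakowski. Explicit cost bounds of algorithms for multivariate tensor product problems. *J. Complexity* 11 (1995), 1–56.
20. D. L. Zimmerman. A bivariate Cramér–von Mises type of test for spatial randomness. *J. Roy. Statist. Soc. Ser. C* 42 (1993), 43–54.
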